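\documentclass[11pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\augment}{\mathtt{Augment}}

\title{Computing Epistemic EFX Allocations of Goods and Chores\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\emph{Epistemic envy-freeness up to any item} (EEFX) was proposed as a relaxation of EFX that can always be met, and met efficiently. For additive valuations, polynomial-time algorithms are known when all items are goods and when all items are chores. We give a polynomial-time algorithm for \emph{all} additive valuations, so an item may be a good for one agent and a chore for another. In this domain EFX allocations need not exist, and even the existence of the weaker minimum EFX share (MXS) allocations had been posed as an open problem. The algorithm works for all cancelable valuations, makes $O(n(n+m)^3)$ comparisons between bundles for $n$ agents and $m$ items, and gives every agent a certificate.

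For goods with arbitrary monotone valuations, the same method reduces the computation of EEFX to fewer than $n^2$ local searches, each involving one agent and two bundles. This places the problem in PLS, matching the known hardness. For integer valuations it also yields a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme. The two settings cannot be merged: with two goods, two chores, and two agents who share a submodular valuation, EEFX and MXS allocations may both fail to exist.
\end{abstract}

\section{Introduction}
\label{sec:intro}

People often have to divide things they want together with things they would rather avoid. Heirs divide assets and debts. A department divides offices and committee duties, and a course that one colleague enjoys teaching is a burden to another. The standard model has $n$ agents, $m$ indivisible items, and additive valuations in which values may have either sign~\cite{ACIW22}. An item is a \emph{good} for an agent who likes it and a \emph{chore} for an agent who dislikes it. Which fairness guarantees can be delivered efficiently in this model?

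\emph{Envy-freeness up to one item} (EF1) is one such guarantee~\cite{ACIW22}, but it tolerates envy as large as the most significant item involved. \emph{Envy-freeness up to any item} (EFX)~\cite{CKMPSW19,ACIW22} asks for much more. Envy must disappear when any good is deleted from the envied bundle, and also when any chore is deleted from the envious agent's own bundle. For additive goods, the existence of EFX allocations is open. Elsewhere the answers are negative: EFX can fail for additive mixtures of goods and chores~\cite{HSVX23}, for additive chores alone~\cite{HT26}, and for submodular goods~\cite{AMM26}.

Caragiannis, Garg, Rathi, Sharma, and Varricchio~\cite{CGRSV23} looked for a notion close to EFX that is always achievable and efficiently computable. Building on epistemic envy-freeness~\cite{ABCGL18}, they defined \emph{epistemic EFX} (EEFX). Each agent must be able to rearrange the items she did not receive so that the EFX conditions hold for her. Such a rearrangement is her \emph{certificate}. They also defined the weaker \emph{minimum EFX share} (MXS) guarantee. They computed EEFX allocations in polynomial time for additive, and more generally cancelable, valuations, treating goods and chores separately. Akrami and Rathi~\cite{AR25} then proved existence for monotone goods and for monotone chores. They also showed that, for submodular goods, the search problem is PLS-hard and needs exponentially many value queries. More recently, Akrami et al.~\cite{AFMMR26} combined EEFX with EF1 for additive goods.

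These results do not cover instances with both goods and chores. In their study of 22 fairness notions, Garg and Sharma~\cite{GS25} point out that even the existence of MXS allocations is open for such instances. Both known routes to EEFX run into obstacles.

The first route~\cite{CGRSV23} makes all agents rank the items alike, and then hands out the items from the most to the least significant. With mixed signs, agents can still be made to agree on the order of the goods and on the order of the chores. They need not agree on how the two lists interleave, so there is no common order of significance.

The second route~\cite{AR25} is a lone-divider argument. It has to decide whether a given bundle has a certificate, which is NP-complete already for additive chores~\cite{CGRSV23}. It also rests on the fact that setting aside a bundle that has no certificate for an agent does her no harm~\cite[Lemma~3.1]{AR25}. With mixed signs this is false.

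\begin{example}\label{ex:obstacle}
There are three agents. One of them values three goods at $10$, $2$, and $2$, and one chore at $-1$. The bundle $B$ consisting of the two small goods and the chore has no certificate for her: even without the chore, it is worth less than the large good. If another agent leaves with $B$, then only the large good remains, and the empty bundle has a certificate in the two-agent instance. It has none in the original instance. There, one of the other two bundles contains two goods, and is still worth at least $1$ after one of them is deleted.
\end{example}

\subsection{Our Technical Contribution}

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that computes an EEFX allocation for arbitrary additive valuations, with no restriction on signs. The algorithm only compares bundles, it works for all cancelable valuations, and it outputs a certificate for every agent. In particular, MXS allocations exist and can be found efficiently in this domain, which answers the question in~\cite{GS25}. The next example illustrates the guarantee.

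\begin{example}\label{ex:intro}
Three agents have the additive valuations below. The boxes mark the allocation $(\{b,d\},\{a,c\},\{e\})$.
\begin{center}
\upshape
\begin{tabular}{lccccc}
\toprule
 & $a$ & $b$ & $c$ & $d$ & $e$ \\ \midrule
agent 1 & $6$ & \fbox{$4$} & $4$ & \fbox{$-1$} & $-3$ \\
agent 2 & \fbox{$5$} & $1$ & \fbox{$5$} & $-2$ & $-2$ \\
agent 3 & $1$ & $3$ & $-2$ & $-2$ & \fbox{$2$} \\ \bottomrule
\end{tabular}
\end{center}
Agents 2 and 3 envy nobody. Agent 1 has value $3$ and envies $\{a,c\}$ whichever good is deleted, so the allocation is not EFX. It is EEFX, because she can regroup the other items as $\{a,e\}$ and $\{c\}$. She then envies only $\{c\}$, and deleting either the good $c$ or her chore $d$ ends this envy.
\end{example}

The algorithm first adds the agents one at a time, using the goods only, and then adds the chores one at a time. After each addition, at most one agent is unsatisfied. Section~\ref{sec:augment} gives a procedure that satisfies her. Its main step asks one agent to divide two bundles anew, so that she has a certificate for both parts. She keeps one part, and we save a copy of the partition. If the search later reaches the part she kept, we go back to the saved partition, give her the other part, and \emph{finish}. Thus the procedure backtracks at most once, and it never has to decide that a bundle has no certificate. This is what makes it polynomial, and it avoids the problem in Example~\ref{ex:obstacle}. We prove the main theorem in Section~\ref{sec:main}.

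The procedure does not depend on additivity. In Section~\ref{sec:monotone} we apply it to goods with arbitrary monotone valuations. We show that EEFX for $n$ agents needs only polynomially many queries beyond $\binom n2$ runs of the two-bundle local search of Plaut and Roughgarden~\cite{PR20} (Theorem~\ref{thm:monotone}). So the problem lies in PLS, which matches the hardness result of~\cite{AR25}. For integer valuations we also obtain an exact pseudo-polynomial algorithm and a fully polynomial-time approximation scheme.

One might hope for a common generalization in which the items have fixed signs and the valuations are otherwise arbitrary. Section~\ref{sec:impossible} rules this out, even for MXS and two agents with the same submodular valuation (Theorem~\ref{thm:impossible}).

Several ingredients come from earlier work. The ordering of chores follows~\cite{BL16,BK20,CGRSV23}, and items with disputed signs are set apart as in~\cite{ACIW22}. Rotating bundles along cycles goes back to Lipton et al.~\cite{LMMS04}, and its top-trading form for chores to Bhaskar et al.~\cite{BSV21}. Letting an agent trim a bundle that she envies is familiar from Chaudhury et al.~\cite{CKMS21}.

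\section{Definitions and Notation}
\label{sec:prelims}

An instance has a set $[n]=\{1,\ldots,n\}$ of agents and a set $M$ of $m$ items. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}$ with $v_i(\emptyset)=0$. We write $S+x$ for $S\cup\{x\}$, $S-x$ for $S\setminus\{x\}$, and $v_i(x)$ for $v_i(\{x\})$. An \emph{allocation} is a partition $(X_1,\ldots,X_n)$ of $M$ into possibly empty bundles. We assume $n\ge2$, since there is nothing to do for a single agent.

All valuations in this paper are \emph{doubly monotone}. That is, the instance specifies for each agent $i$ a partition of $M$ into her \emph{goods} $G_i$ and her \emph{chores} $C_i$. Adding one of her goods to a bundle never lowers its value, and adding one of her chores never raises it. If $G_i=M$, then $v_i$ is \emph{monotone}.

A valuation $v$ is \emph{cancelable}~\cite{BCFF22} if, for all sets $S,T$ and all items $x\notin S\cup T$,
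\begin{equation}\label{eq:cancel}
v(S)\ge v(T)\ \Longrightarrow\ v(S+x)\ge v(T+x).
\end{equation}
We also use \eqref{eq:cancel} in its contrapositive form: a \emph{strict} inequality survives the deletion of a common item from both sides. Every additive valuation is cancelable, whatever the signs. Applying \eqref{eq:cancel} repeatedly shows that, for distinct items $x$ and $y$ with $v(x)\ge v(y)$,
\begin{equation}\label{eq:exchange}
v(S+x)\ge v(S+y)\ \text{ if } x,y\notin S,
\qquad
v(S-y)\ge v(S-x)\ \text{ if } x,y\in S.
\end{equation}
In the same way, an item with $v(x)\ge0$ never lowers the value of a bundle, and an item with $v(x)\le 0$ never raises it. Hence cancelable valuations are doubly monotone. An agent may declare each item of value zero to be either a good or a chore.

We access a cancelable valuation through \emph{comparisons}, which ask whether $v_i(S)\ge v_i(T)$. We access a general valuation through \emph{value queries}. Each counts as one step.

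\subsection{Notions of Fairness}

\begin{definition}[EEFX and certificates]\label{def:eefx}
A \emph{certificate} of agent $i$ for a bundle $A$ is a partition of $M\setminus A$ into $n-1$ bundles, each of which, say $B$, satisfies
\begin{align}
v_i(A)&\ge v_i(B-g) &&\text{for every } g\in B\cap G_i, \tag{G}\label{eq:G}\\
v_i(A-x)&\ge v_i(B) &&\text{for every } x\in A\cap C_i. \tag{C}\label{eq:C}
\end{align}
The bundle $A$ is \emph{feasible} for agent $i$ if she has a certificate for it. An allocation $X$ is \emph{EEFX} if $X_i$ is feasible for $i$, for every $i$. It is \emph{EFX} if, for every $i$, the other bundles of $X$ form a certificate for $X_i$.
\end{definition}

Both conditions hold whenever $v_i(A)\ge v_i(B)$. For additive valuations, the definitions in~\cite{ACIW22,CGRSV23,GS25} impose \eqref{eq:G} and \eqref{eq:C} only for items of nonzero value. Definition~\ref{def:eefx} is at least as demanding, however the items of value zero are declared.

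\begin{definition}[MXS]
The \emph{minimum EFX share} of an agent is the least value of a bundle that is feasible for her. An allocation is \emph{MXS} if every agent receives at least this value.
\end{definition}

Every EEFX allocation is MXS. Exempting items of value zero can only lower the shares, so this remains true under that convention.

\begin{lemma}\label{lem:closure}
Let $A$ be feasible for agent $i$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $g\in G_i\setminus A$, then $A+g$ is feasible for her.
\item If one new item, a chore for her, is added to $M$, then $A$ stays feasible.
\item If $v_i$ is cancelable, and $x\in A$ and $y\notin A$ are chores for her with $v_i(y)\ge v_i(x)$, then $A-x+y$ is feasible for her.
\end{enumerate}
In each case a new certificate can be computed from the old one.
\end{lemma}
\begin{proof}
For (i), delete $g$ from the bundle of the certificate that contains it. For (ii), add the new chore to any bundle of the certificate. For (iii), replace $y$ by $x$ in the certificate. Each instance of \eqref{eq:G} or \eqref{eq:C} for the new partition corresponds to an instance for the old one; in (iii), deleting $y$ corresponds to deleting $x$. The left side has not decreased and the right side has not increased, by double monotonicity in (i) and (ii), and by \eqref{eq:exchange} in (iii).
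\end{proof}

\subsection{Ordering}

Call an instance \emph{ordered} if all agents have the same set $G$ of goods, and the chores can be listed as $c_1,\ldots,c_q$ with $v_i(c_1)\ge\cdots\ge v_i(c_q)$ for every $i$. Thus $c_1$ is everyone's mildest chore. The agents may rank the goods differently.

\begin{lemma}\label{lem:order}
From an instance with cancelable valuations one can construct an ordered instance with cancelable valuations and the same $n$ and $m$, with the following property. Any EEFX allocation of the ordered instance, with certificates, can be converted into an EEFX allocation of the original instance, with certificates. Both steps take polynomial time, and a comparison in the ordered instance costs one comparison in the original.
\end{lemma}
\begin{proof}
\emph{Making the signs agree.} Let $G=\bigcup_iG_i$ and $N_i=G\setminus G_i$, and put $u_i(S)=v_i(S\setminus N_i)$. Then $u_i$ is cancelable, with goods $G$ and chores $M\setminus G$. Let $X$ be EEFX for the valuations $u_i$. For each $i$, transfer every item of $X_i\cap N_i$ to an agent for whom it was originally a good.

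Fix $i$ and let $A=X_i\setminus N_i$. Add the items of $X_i\cap N_i$ to any bundle of her certificate for $X_i$. A bundle $B'$ of the resulting partition differs from the corresponding old bundle $B$ only in items of $N_i$, and these are chores under $v_i$. So, for $g\in B'\cap G_i$ and $x\in A\cap C_i$,
\[
v_i(B'-g)\le u_i(B-g)\le u_i(X_i)=v_i(A),\qquad
v_i(B')\le u_i(B)\le u_i(X_i-x)=v_i(A-x).
\]
Hence $A$ is feasible under $v_i$. Her final bundle consists of $A$ and some items of $G_i$, so it is feasible by Lemma~\ref{lem:closure}(i).

\emph{Making the rankings of chores agree.} Each agent ranks the $q$ chores in $M\setminus G$ from the mildest (rank $1$) to the worst, breaking ties arbitrarily. In the ordered instance the chores are placeholders $c_1,\ldots,c_q$. Agent $i$ evaluates a bundle by $u_i$, after substituting her chore of rank $k$ for each $c_k$. Given an EEFX allocation of this instance, leave the goods where they are. For $k=1,\ldots,q$, let the owner of $c_k$ pick the available real chore to which she gives the smallest rank.

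Suppose agent $i$ owns the placeholders with indices $k_1<\cdots<k_r$. Her goods, together with her chores of ranks $k_1,\ldots,k_r$, form a feasible bundle under $u_i$. The chores she picks have ranks $p_1<\cdots<p_r$. Moreover $p_t\le k_t$, since only $k_t-1$ chores are gone when she makes her $t$th pick. Replace rank $k_t$ by rank $p_t$ for $t=1,\ldots,r$ in turn. Before the $t$th replacement the ranks present are $p_1,\ldots,p_{t-1},k_t,\ldots,k_r$, so $p_t$ either equals $k_t$ or is absent. By Lemma~\ref{lem:closure}(iii), every replacement preserves feasibility.
\end{proof}

\section{Satisfying One More Agent}
\label{sec:augment}

This section presents the procedure behind both of our algorithmic theorems. Throughout, all agents have the same goods and the same chores. One chore $c$ may be designated as the \emph{new chore}.

A \emph{configuration} is a partition $(B_1,\ldots,B_{n-1},W)$ of $M$, with $c\in W$ if there is a new chore. We call $1,\ldots,n-1$ the \emph{slots} and $W$ the \emph{reserve}. The procedure shows configurations to agents and collects answers of the following kind.

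\begin{definition}[Reply]\label{def:reply}
A \emph{reply} of an agent to a configuration either \emph{accepts}, asserting that $W$ is feasible for her, or \emph{points} to a slot $j$, asserting that $B_j$ is feasible for her. A reply that points to $j$ includes one of three \emph{offers}.
\begin{itemize}[nosep]
\item \emph{Absorb:} there is a new chore $c$, and $B_j+c$ is feasible for her.
\item \emph{Shrink:} she names a good $g\in B_j$ such that $B_j-g$ is feasible for her.
\item \emph{Split:} she names a partition $(B',W')$ of $B_j\cup W$ into two bundles that are both feasible for her, with $c\in W'$ if there is a new chore.
\end{itemize}
Every assertion of feasibility comes with a certificate.
\end{definition}

A reply never asserts that a bundle is infeasible. Sections~\ref{sec:main} and~\ref{sec:monotone} show how to produce replies.

The input of the procedure is a configuration, an agent $z$, and a bijection between the slots and the other $n-1$ agents. The agent assigned to a slot is its \emph{holder}. The input is \emph{valid} if each $B_j$ is feasible for its holder and, when there is a new chore, $W-c$ is feasible for $z$. Certificates for these bundles are part of the input.

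\begin{lemma}\label{lem:augment}
Suppose that every agent can reply to every configuration. On a valid input, Algorithm~\ref{alg:augment} returns an EEFX allocation, and certificates for it can be computed along the way. It asks for at most $n(n+m)$ replies and carries out at most $n-1$ splits.
\end{lemma}

\begin{algorithm}[t]
\caption{$\augment$}
\label{alg:augment}
\begin{algorithmic}[1]
\Require A valid input, with configuration $(B^0_1,\ldots,B^0_{n-1},W^0)$ and agent $z$.
\Ensure An allocation. Slots not mentioned in a return statement go to their current holders.
\State Mark every slot as \emph{open}.
\Loop
\State Set $a_0\gets z$ and $r\gets0$, and ask $a_0$ for a reply to the current configuration.
\While{$a_r$ points to an open slot $j_{r+1}\notin\{j_1,\ldots,j_r\}$}
\State Let $a_{r+1}$ be the holder of $j_{r+1}$, ask her for a reply, and increase $r$ by $1$.
\EndWhile
\If{$a_r$ accepts}
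\State\label{line:accept}\Return the current configuration, giving slot $j_{t+1}$ to $a_t$ for $0\le t<r$,
\Statex \hspace{5.5em} and the reserve to $a_r$.
\ElsIf{$a_r$ points to a closed slot $j_{r+1}$}
\State\label{line:closed}\Return the snapshot of $j_{r+1}$, giving slot $j_{t+1}$ to $a_t$ for $0\le t\le r$,
\Statex \hspace{5.5em} and the reserve to the holder of $j_{r+1}$.
\EndIf
\State Let $j\gets j_{r+1}$, the slot to which $a_r$ points. Now $j=j_s$ for some $s$ with $1\le s\le r$.
\State\label{line:rotate}Make $a_t$ the holder of $j_{t+1}$ for $s\le t\le r$. \Comment{$a_r$ now holds $j$}
\If{$a_r$ offers to absorb}
\State\label{line:absorb}\Return the \emph{input} bundles, giving $B^0_j+c$ to $a_r$ and $W^0-c$ to $z$.
\ElsIf{$a_r$ offers to shrink by $g$}
\State Move $g$ from $B_j$ to $W$.
\Else \Comment{$a_r$ offers a split $(B',W')$}
\State Set $(B_j,W)\gets(B',W')$ and mark $j$ as \emph{closed}.
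\State Save the resulting configuration as the \emph{snapshot} of $j$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

In each iteration, the algorithm starts at $z$ and follows the pointers, moving from a slot to its holder. It stops when an agent accepts, when it meets a closed slot, or when it closes a cycle. In the last case it rotates the holders along the cycle and carries out one offer. Agent $z$ holds no slot, so she is never on the cycle. A closed slot is never on the cycle either, so its bundle and its holder never change again.

\begin{proof}[Proof of Lemma~\ref{lem:augment}]
The bundle in an open slot changes only by losing goods. Lemma~\ref{lem:closure}(i) therefore gives the following fact.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If an agent points to an open slot, then every bundle that has occupied this slot so far is feasible for her.
\end{enumerate}
Next, the algorithm maintains this invariant.
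\begin{enumerate}[label=(F\arabic*),resume]
\item\label{F2} Every bundle that has occupied a slot so far is feasible for the slot's current holder.
\end{enumerate}
The invariant holds initially because the input is valid. It survives Line~\ref{line:rotate} by \ref{F1}. It survives a shrink or a split, because the new bundle in slot $j$ is feasible for $a_r$, who holds $j$.

We now check the three return statements. Each gives the bundles of one partition of $M$ to $n$ distinct agents.

\emph{Line~\ref{line:accept}.} Each of $a_0,\ldots,a_{r-1}$ receives the bundle she points to, and $a_r$ receives the reserve, which she accepts. The other agents are covered by \ref{F2}.

\emph{Line~\ref{line:closed}.} Let $P$ be the snapshot of $j_{r+1}$. For $t<r$, slot $j_{t+1}$ is open, so its bundle in $P$ is feasible for $a_t$ by \ref{F1}. Slot $j_{r+1}$ has not changed since $P$ was saved, so its bundle in $P$ is the one to which $a_r$ points. The holder of $j_{r+1}$ is the agent whose split produced $P$, so the reserve of $P$ is feasible for her. Every other agent receives a bundle that has occupied her current slot, and is covered by \ref{F2}.

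\emph{Line~\ref{line:absorb}.} Slot $j$ is open, so $B^0_j+c$ arises from $B_j+c$ by adding goods. It is feasible for $a_r$ by Lemma~\ref{lem:closure}(i). The bundle $W^0-c$ is feasible for $z$ because the input is valid. The other agents are covered by \ref{F2}.

Every certificate needed here comes from the input or from a reply, possibly after applications of Lemma~\ref{lem:closure}(i).

Finally, an iteration that does not return either removes a good from an open slot or closes a slot. Goods never enter open slots, and closed slots never reopen. So there are at most $m$ shrinks, at most $n-1$ splits, and at most $n+m$ iterations. Each iteration asks each agent at most once.
\end{proof}

The parts of a split, and their certificates, are needed only when that split is carried out. For the other replies it suffices to know the slot and the type of offer.

\section{Efficient Computation for Goods and Chores}
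\label{sec:main}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Every instance with cancelable valuations, and in particular every instance with additive valuations of arbitrary signs, has an EEFX allocation. Such an allocation, with a certificate for each agent, can be computed in polynomial time using $O(n(n+m)^3)$ comparisons.
\end{theorem}

\begin{algorithm}[t]
\caption{EEFX for goods and chores}
\label{alg:main}
\begin{algorithmic}[1]
\Require An instance with cancelable valuations.
\Ensure An allocation.
\State Build the ordered instance of Lemma~\ref{lem:order}, with goods $G$ and chores $c_1,\ldots,c_q$.
\State Give all of $G$ to agent $1$.
\For{$k=2,\ldots,n$}\label{line:agents}
\State Run $\augment$ on agents $1,\ldots,k$ and items $G$, with $z=k$ and $W=\emptyset$.
\EndFor
\For{$k=q,\ldots,1$}\label{line:chores}
\State Run $\augment$ on all agents and items $G\cup\{c_k,\ldots,c_q\}$, with new chore $c_k$,
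\Statex \hspace{3em} with $z=1$, and with $W$ equal to agent $1$'s current bundle plus $c_k$.
\EndFor
\State Convert the allocation back by Lemma~\ref{lem:order}, and \Return it.
\end{algorithmic}
\end{algorithm}

The proof uses Algorithm~\ref{alg:main}. In each call to $\augment$, the agents other than $z$ hold slots containing their current bundles, and the output becomes the current allocation. The chores are added from the worst to the mildest, so the new chore is always the mildest one present. This is what allows the agents to reply.

\begin{lemma}\label{lem:reply}
Let all agents have cancelable valuations with the same goods and chores. Suppose that either there are no chores, or the new chore $c$ satisfies $v_i(c)\ge v_i(x)$ for every agent $i$ and every chore $x$. Then every agent can reply to every configuration. Once her goods are sorted by value, a reply takes $O(n+m)$ comparisons.
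\end{lemma}

\begin{proof}
Fix an agent with valuation $v$ and a configuration $(B_1,\ldots,B_{n-1},W)$. Let $H$ be a most valuable bundle among $B_1,\ldots,B_{n-1}$, and let
\[
\lambda=\max\{v(B_j-g): 1\le j\le n-1,\ g\in B_j \text{ is a good}\},
\]
with $\lambda=-\infty$ if no slot contains a good. A bundle of value at least $\lambda$ satisfies \eqref{eq:G} toward every $B_j$.

Call a bundle $A$ \emph{safe} if $v(A-x)\ge v(H)$ for every chore $x\in A$. A safe bundle satisfies \eqref{eq:C} toward every bundle of value at most $v(H)$. The bundle $H$ is safe. If there are no chores, then every bundle is safe. Otherwise we have two sufficient conditions.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} If $c\in A$ and $v(A-c)\ge v(H)$, then $A$ is safe.
\item\label{S2} If $v(A)>v(H+c)$, then $A$ is safe.
\end{enumerate}
Condition \ref{S1} follows from \eqref{eq:exchange}, which gives $v(A-x)\ge v(A-c)$ for every chore $x\in A$. For \ref{S2}, note that $c\notin H$. If $c\in A$, cancel $c$ to get $v(A-c)>v(H)$, and apply \ref{S1}. If $c\notin A$, then every chore $x\in A$ satisfies $v(A-x+c)\ge v(A)>v(H+c)$, and cancelling $c$ gives $v(A-x)>v(H)$.

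\medskip
\noindent\emph{Step 1: accept, or choose a slot.} There are two cases.

\emph{Case 1: there is a new chore and $v(H+c)\ge\lambda$.} If $v(W-c)\ge v(H)$, then $W$ is safe by \ref{S1}, and $v(W)\ge v(H+c)\ge\lambda$ by \eqref{eq:cancel}. So $B_1,\ldots,B_{n-1}$ is a certificate for $W$, and the agent accepts. Otherwise put
\[
R=H,\qquad R_0=H+c,\qquad W_0=W-c .
\]
In this case $v(W_0)<v(R)$.

\emph{Case 2: there are no chores, or $v(H+c)<\lambda$.} If $v(W)\ge\lambda$, then $W$ is safe, trivially or by \ref{S2}, and the agent accepts with the same certificate. Otherwise choose a slot bundle $R$ and a good $g\in R$ with $v(R-g)=\lambda$. By \eqref{eq:exchange} we may take $g$ to be a least valuable good of $R$. Put
\[
R_0=R-g,\qquad W_0=W+g .
\]
In this case $v(W)<v(R_0)$, so $v(W_0)\le v(R)$ by \eqref{eq:cancel}.

Suppose the agent has not accepted. In both cases $(R_0,W_0)$ is a partition of $R\cup W$. Writing $\ell=v(R_0)$, we have
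\begin{equation}\label{eq:levels}
\lambda\le\ell\le v(R),\qquad v(W)\le v(W_0)\le v(R)\le v(H),
\end{equation}
and $\ell\ge v(H+c)$ if there is a new chore. Moreover,
\begin{equation}\label{eq:safe}
R_0 \text{ is safe, and so is every bundle obtained from } R_0 \text{ by adding goods.}
\end{equation}
This follows from \ref{S1} in Case~1. In Case~2 it follows from \ref{S2}, or is trivial if there are no chores.

The bundle $R$ is safe, since it equals $H$ in Case~1 and $R_0+g$ in Case~2. By \eqref{eq:levels}, $v(R)\ge\lambda$ and $v(R)\ge v(W)$. Hence the other bundles of the configuration form a certificate for $R$. The agent points to the slot of $R$.

\medskip
\noindent\emph{Step 2: absorb or shrink if $v(W_0)\le\ell$.} Consider $W_0$ together with the slot bundles other than $R$. The bundle $R_0$ is safe, has value at least $\lambda$, and is worth at least as much as $W_0$. So these bundles form a certificate for $R_0$. The agent offers to absorb in Case~1, and to shrink by $g$ in Case~2.

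\medskip
\noindent\emph{Step 3: split if $v(W_0)>\ell$.} Start with $P=R_0$ and $Q=W_0$. Examine the goods of $W_0$ once each, from the most to the least valuable. Move the examined good $y$ from $Q$ to $P$ if $v(Q-y)>v(P)$ for the current $P$ and $Q$.

During this process $v(P)$ never falls and $v(Q)$ never rises. When $y$ is moved, we have $v(Q-y)>v(P)\ge\ell$, and also $v(P+y)\le v(Q)$ by \eqref{eq:cancel}. So at the end
\[
\ell\le v(P)\le v(W_0)\le v(H)
\qquad\text{and}\qquad
\ell<v(Q)\le v(W_0)\le v(H).
\]
The bundle $P$ is safe by \eqref{eq:safe}. The bundle $Q$ is safe by \ref{S2}, or trivially. Hence each of $P$ and $Q$ satisfies \eqref{eq:C} toward the other, and satisfies both \eqref{eq:G} and \eqref{eq:C} toward every slot bundle other than $R$. It remains to check \eqref{eq:G} between $P$ and $Q$.

If a good $y$ stayed in $Q$, then $v(Q-y)\le v(P)$ when it was examined. Later moves preserve this inequality. So $P$ satisfies \eqref{eq:G} toward $Q$.

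For the other direction, if nothing was moved then $v(Q)>v(P)$ and we are done. Otherwise let $y$ be the last good moved, so that the final bundles satisfy $v(Q)>v(P-y)$. By \eqref{eq:exchange}, it suffices to show that $v(y')\ge v(y)$ for every good $y'\in P$. For the moved goods this follows from the order of examination. So let $y'$ be a good of $R_0$, and note that $y'\in R$. The final $Q$ arises from $W_0-y$ by deleting goods, and therefore
\begin{equation}\label{eq:last}
v(W_0-y)\ge v(Q)>\ell\ge\lambda\ge v(R-y').
\end{equation}
In Case~1, add $y'$ to both ends of \eqref{eq:last}. This gives $v(W_0-y+y')\ge v(R)>v(W_0)$, so $v(y')>v(y)$ by \eqref{eq:exchange}. In Case~2, \eqref{eq:last} gives $v(W_0-y)>\ell>v(W)=v(W_0-g)$. Hence $y\ne g$, and $v(g)>v(y)$ by \eqref{eq:exchange}. Since $g$ is a least valuable good of $R$, we again get $v(y')>v(y)$.

Thus each of $P$ and $Q$ is feasible, with the other one and the remaining slot bundles as its certificate. The agent offers this split. If there is a new chore, she names the part that contains it as $W'$; otherwise she names $Q$.

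\medskip
Finding $H$ and $\lambda$ takes $O(n+m)$ comparisons, and Step~3 takes at most $m$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that every call to $\augment$ in Algorithm~\ref{alg:main} has a valid input and returns an EEFX allocation of its own agents and items.

Consider a call in the loop at Line~\ref{line:agents}. There are no chores, and the current allocation is EEFX for agents $1,\ldots,k-1$; for $k=2$ this is vacuous. Appending an empty bundle to each certificate shows that each current bundle is feasible for its owner among $k$ agents. So the input is valid.

Consider a call in the loop at Line~\ref{line:chores}. The current allocation is EEFX for the items other than $c_k$. By Lemma~\ref{lem:closure}(ii), all its bundles stay feasible for their owners when $c_k$ is added. This includes the bundle $W-c_k$ of agent $z$. So the input is valid, and $c_k$ is a mildest chore present for every agent.

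In both loops, Lemma~\ref{lem:reply} supplies the replies and Lemma~\ref{lem:augment} supplies the next EEFX allocation with its certificates. Lemma~\ref{lem:order} converts the last one into an EEFX allocation of the original instance.

There are fewer than $n+m$ calls. Each asks for at most $n(n+m)$ replies, and each reply takes $O(n+m)$ comparisons. Sorting the items once for each agent stays within this bound, and all other work is polynomial.
\end{proof}

For additive valuations the algorithm only adds and compares item values, so it is strongly polynomial. Since EEFX implies MXS, and a Pareto improvement of an MXS allocation is again MXS, we also obtain the following.

\begin{corollary}
For additive valuations of arbitrary signs, an MXS allocation can be computed in polynomial time, and a Pareto-optimal MXS allocation exists.
\end{corollary}

\section{Monotone Valuations}
\label{sec:monotone}

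In this section all items are goods and the valuations are arbitrary monotone functions. Finding an EEFX allocation can then take exponentially many queries~\cite{AR25}, a bound inherited from EFX for two identical agents~\cite{PR20}. We show that two-bundle problems account for all of the difficulty, up to a polynomial factor.

The \emph{two-bundle local search} of Plaut and Roughgarden~\cite{PR20} takes one monotone valuation $v$ and two disjoint bundles. As long as the bundles can be named $P$ and $Q$ so that $v(P)<v(Q-y)$ for some $y\in Q$, it moves such a good $y$ from $Q$ to $P$. Its \emph{potential} is a pair: the smaller of the two values, followed by the largest size of a bundle attaining that value. Every move increases the potential lexicographically. Indeed, either both new bundles are worth more than $v(P)$, or $v(P+y)=v(P)<v(Q-y)$ and the poorer bundle has grown. So the search terminates and never lowers the smaller value. At the end, each bundle satisfies \eqref{eq:G} toward the other.

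For $\alpha\le1$, call an allocation \emph{$\alpha$-EEFX} if it meets Definition~\ref{def:eefx} with \eqref{eq:G} relaxed to $v_i(A)\ge\alpha\, v_i(B-g)$.

\begin{theorem}\label{thm:monotone}
For goods with monotone valuations, an EEFX allocation with certificates can be computed using at most $\binom n2$ two-bundle local searches, together with $O(n^2(n+m)^2)$ further value queries and polynomial further time. Consequently:
\begin{enumerate}[label=(\alph*),nosep]
\item If the valuations are given in a form that can be evaluated in polynomial time, the problem reduces in polynomial time to a problem in PLS.
\item If each valuation takes at most $K$ distinct values, the running time is polynomial in $n$, $m$, and $K$.
\item If the values are integers in $[0,V]$, then for any $\varepsilon\in(0,1]$ a $\frac1{1+\varepsilon}$-EEFX allocation with certificates can be computed in time polynomial in $n$, $m$, $\log V$, and $1/\varepsilon$.
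\end{enumerate}
\end{theorem}

\begin{proof}
Add the agents one at a time, as in the first loop of Algorithm~\ref{alg:main}. The inputs to $\augment$ are valid for the same reason as before, so we only need to produce replies.

Fix an agent with valuation $v$, and define $\lambda$ as in the proof of Lemma~\ref{lem:reply}. There are no chores, so only \eqref{eq:G} matters. If $v(W)\ge\lambda$, she accepts. Otherwise take a slot bundle $R$ and a good $g\in R$ with $v(R-g)=\lambda$. Since $v(R)\ge\lambda>v(W)$, the bundle $R$ is feasible, and she points to its slot.

If $v(W+g)\le\lambda$, then $W+g$ and the other slot bundles form a certificate for $R-g$, and she offers to shrink. Otherwise both $R-g$ and $W+g$ have value at least $\lambda$. The local search started from these two bundles returns two bundles of value at least $\lambda$ that satisfy \eqref{eq:G} toward each other. Both are feasible, and she offers them as a split.

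Determining the slot and the type of offer takes $O(n+m)$ queries. We run the local search only when the split is carried out. By Lemma~\ref{lem:augment}, this happens at most $k-1$ times in the call with $k$ agents. Summing over $k$ gives the stated bounds.

For (a), the two-bundle local search is a PLS problem, and our algorithm is a polynomial-time Turing reduction to it. The class PLS is closed under polynomial-time Turing reductions~\cite{BJ12}.

For (b), the potential takes at most $K(m+1)$ values, and each move is found with $O(m)$ queries.

For (c), round every positive value $v_i(S)$ down to a power of $1+\varepsilon$. The rounded valuation $v'_i$ is monotone and takes $O(1+\varepsilon^{-1}\log V)$ values, so (b) applies. Each bundle $B$ of the resulting certificate for $X_i$, and each $g\in B$, satisfy
\[
v_i(X_i)\ge v'_i(X_i)\ge v'_i(B-g)\ge \frac{v_i(B-g)}{1+\varepsilon}. \qedhere
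\]
\end{proof}

Akrami and Rathi~\cite[Theorem~4.8]{AR25} proved that computing an EEFX allocation is PLS-hard, even for identical monotone submodular valuations. By part (a), that bound is tight. Part (b) gives an exact polynomial-time algorithm whenever the values are polynomially bounded integers, as they are for unweighted coverage valuations.

\section{Doubly Monotone Valuations}
\label{sec:impossible}

EEFX allocations exist for monotone goods and for monotone chores~\cite{AR25}, and Theorem~\ref{thm:main} mixes goods with chores under cancelability. We now show that this last assumption cannot be dropped. Non-existence of EFX for two agents with identical non-monotone valuations is due to B\'erczi et al.~\cite{BBB20}. The point of the next example is that every item has a fixed sign, the valuation is submodular, and even MXS fails.

\begin{theorem}\label{thm:impossible}
There is an instance with two goods, two chores, and two agents with the same doubly monotone submodular valuation that has no MXS allocation, and hence no EEFX allocation. All marginal values in it are nonzero.
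\end{theorem}

\begin{proof}
The goods are $a$ and $b$, and the chores are $x$ and $y$. Give them the weights $10$, $6$, $-2$, and $-2$, respectively. Let $v(S)$ be the total weight of $S$, reduced by $7$ if $\{a,x,y\}\subseteq S$. The marginal value of $a$ is $10$ or $3$, that of $b$ is $6$, and that of each chore is $-2$ or $-9$. Marginal values never increase as the bundle grows, so $v$ is submodular.

With two agents, the only candidate certificate for a bundle is its complement. Up to exchanging $x$ and $y$, the table lists all partitions into two bundles.
\begin{center}
\begin{tabular}{lrlrl}
\toprule
poorer bundle & value & richer bundle & value & why the poorer bundle is infeasible\\ \midrule
$\emptyset$ & $0$ & $\{a,b,x,y\}$ & $5$ & \eqref{eq:G} fails for $a$: \ $0<2$\\
$\{b,x,y\}$ & $2$ & $\{a\}$ & $10$ & \eqref{eq:C} fails for $x$: \ $4<10$\\
$\{a,x,y\}$ & $-1$ & $\{b\}$ & $6$ & \eqref{eq:G} fails for $b$: \ $-1<0$\\
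$\{x\}$ & $-2$ & $\{a,b,y\}$ & $14$ & \eqref{eq:C} fails for $x$: \ $0<14$\\
$\{x,y\}$ & $-4$ & $\{a,b\}$ & $16$ & \eqref{eq:C} fails for $x$: \ $-2<16$\\
$\{b,y\}$ & $4$ & $\{a,x\}$ & $8$ & \eqref{eq:C} fails for $y$: \ $6<8$\\ \bottomrule
\end{tabular}
\end{center}
The feasible bundles are exactly the richer ones, so the minimum EFX share is $5$. Every allocation gives some agent a value of at most $4$.
\end{proof}

The example relies on deleting the chore from the envious agent's bundle, as \eqref{eq:C} prescribes. Without additivity, this differs from adding that chore to the envied bundle.

\section{Discussion}
\label{sec:discussion}

EEFX can be computed in polynomial time on the whole additive domain, including the parts of it where EFX is impossible. For monotone goods, its computation reduces to local search on two bundles.

Several questions remain. Our allocations come with no guarantee about envy toward the bundles that the other agents actually receive. For additive goods, EEFX is compatible with EF1~\cite{AFMMR26}. We do not know whether this holds for chores or for mixed instances, and we do not know whether EEFX is compatible with Pareto optimality there.

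Our treatment of chores uses the fact that the new chore is everyone's mildest. General monotone chores admit no such order, and it would be interesting to extend Theorem~\ref{thm:monotone} to them.

Finally, the algorithm of~\cite{CGRSV23} passes through an exact EFX allocation of an instance in which all agents rank all items alike. Ours does not. We leave open whether such instances always have EFX allocations when they contain both goods and chores.

\end{document}
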